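\documentclass[conference,onecolumn]{ieeeconf}
\usepackage{amssymb,amsfonts,mathtools,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Pc}{\mathsf{P}}
\newcommand{\PS}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\dfeas}{\delta_{\mathrm{feas}}}
\newcommand{\SI}{\Sigma^{\mathrm{I}}}
\newcommand{\SII}{\Sigma^{\mathrm{II}}}

\begin{document}

\title{\LARGE \bf Worst-Case Computational Limits of Safety Filters\\ for Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safety filters that account for computation time presuppose that a safe input can be computed within that time. This paper shows that the presupposition can fail for every controller, even for stable linear plants with box input constraints and ellipsoidal disturbance and safe sets. We construct plants of growing dimension that sample-and-hold control can keep safe, but on which every safe controller solves a prescribed decision problem from $\EXP$. If exponentially ill-conditioned data are allowed, any algorithm that keeps the whole family safe needs superpolynomial work, offline work included, with no complexity assumption. For polynomially conditioned stable plants that sampled control can keep safe with inverse-polynomial clearance, polynomial-time safe control is possible if and only if $\Pc=\PS$. With unlimited offline design and a polynomial-size result, the condition becomes $\PS\subseteq\Ppoly$. Knowing a quadratic control barrier function with a uniform feasibility margin does not remove the obstruction. On a second family, the usual quadratic program is safe at small latency, while over a range of larger latencies safe controllers still exist and all of them solve the prescribed problem.
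\end{abstract}

\section{Introduction}\label{sec:introduction}

Keeping a disturbed system inside a prescribed set is a basic requirement in applications such as spacecraft proximity operations, where the processor that enforces it is often slow. For linear plants with convex constraints, robust controlled invariant sets determine whether a safe controller exists \cite{Bertsekas,Blanchini}. Implementations rely on control barrier functions (CBFs) \cite{Ames}, predictive filters \cite{Wabersich}, or learned certificates \cite{Dawson}, each of which is meant to make a safe input inexpensive to compute.

Limited computation can be incorporated into CBF design. In particular, \cite{Singletary} treats sampling and known input delay, and \cite{Taylor} reduces the number of updates by event triggering. Ogri \emph{et al.} \cite{Ogri} address both for linear plants: two leaky integrate-and-fire (LIF) states schedule a quadratic program (QP) whose solution is applied after a fixed latency. They assume that a CBF with a uniform feasibility margin is given and that the latency is small relative to this margin, whereas the present work asks how much computation safety requires when either assumption is removed. The QP itself is not the obstacle, since one barrier constraint and an input box can be handled by sorting \cite{Autenrieb}.

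The closest hardness results for linear models concern offline analysis; see \cite{Blondel} for a survey. Adjustable robust linear programming is NP-hard \cite{BenTal}. Verifying control invariance of a polytope is coNP-complete, and computing the maximal control invariant set exactly is coNP-hard \cite{Villanueva}. These results leave open the possibility that whenever a linear plant can be kept safe, some inexpensive controller does so. Separately, stronger results, including bounds on the size of policies, are known for games against nature and succinctly described Markov decision processes \cite{Papadimitriou,Littman,Liberatore}. There, however, the transition law performs Boolean logic. A linear plant performs none, and convex constraints allow a controller to average two strategies instead of choosing between them.

In this paper, the plant is arranged to check a computation that the controller must carry out. The disturbance names a position in an exponentially large game, and the controller must report an upper bound on its value. A bank of damped oscillators remembers the report long enough to compare it with the next one. The disturbance can pursue any understatement until it contradicts a terminal position, at which point the state leaves the safe set. The games come from the interactive proofs of \cite{Shamir,GKR}, in which small errors add up instead of multiplying. A related use of proof systems to obtain hardness of approximate linear programming appears in \cite{KRR}.

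The main result (Theorem~\ref{thm:main}) gives stable linear plants, with box inputs and ellipsoidal disturbance and safe sets, that can be kept safe, but only by controllers that decide a given language in $\EXP$. On one family this holds even at zero latency. On a second family the filter of \cite{Ogri} is safe at small latency, and the hardness is caused by latency alone. Theorem~\ref{thm:upper} gives a matching polynomial-space controller for polynomially conditioned stable plants with inverse-polynomial clearance. Theorem~\ref{thm:consequences} derives an unconditional lower bound on work for ill-conditioned plants and exact complexity-theoretic equivalences for well-conditioned ones. It also shows that, unless $\PS\subseteq\Ppoly$, some plants have well-conditioned CBFs but none whose gradient a small circuit can evaluate.

\section{Problem Formulation}\label{sec:problem}

A \emph{plant} is a linear system with a safe set,
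\begin{equation}
    \dot x=Ax+Bu+Ew,\quad x(0)=0,\qquad
    \mathcal S\coloneqq\{x:h(x)\geq0\},\quad h(x)\coloneqq1-x^\top Px,
    \label{eq:plant}
\end{equation}
where $x\in\mathbb R^n$, $u\in\mathcal U\coloneqq[-1,1]^m$, and the disturbance $w$ is measurable with $\|w(t)\|\leq1$. The matrices are rational, $E$ is invertible, and $P$ is positive definite. In the coordinates $E^{-1}x$, this is the model of \cite{Ogri} with the types of input set and barrier used in its spacecraft example.

\begin{definition}\label{def:controller}
A \emph{controller with latency} $T\geq0$ maps each disturbance to a measurable $\mathcal U$-valued input so that $u$ on $[0,t+T]$ depends only on $w$ on $[0,t]$. It is \emph{safe} if $h(x(t))\geq0$ for all $t$ and $w$, and it has \emph{clearance} $\gamma$ if $h(x(t))\geq\gamma$ for all $t$ and $w$. It is \emph{sampled with period} $T>0$ if, on each $[jT,(j+1)T)$, the input is constant and depends only on $w$ before time $(j-1)T$.
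\end{definition}

Since $E$ is invertible, observing the past state is equivalent to observing the past disturbance. Definition~\ref{def:controller} therefore covers state feedback with arbitrary memory, triggers, and nominal inputs. A sampled controller with period $1$ has latency $T$ for every $T\leq1$.

\begin{definition}\label{def:digital}
A \emph{digital controller} is a Turing machine that receives the plant data, requests state samples at rational times to finitely many digits, and issues held inputs with rational values and application times. It is safe, or has latency $T$, if the induced controller has this property under every causal rule for rounding the samples. Its \emph{work up to time} $t$ is the number of steps from receipt of the data until the input on $[0,t]$ is fixed.
\end{definition}

\begin{definition}\label{def:conditioned}
For an integer $K\geq2$, a plant is \emph{$K$-conditioned} if $n$, $m$, and the norms of $A,B,E,E^{-1},P,P^{-1}$ are at most $K$, and $\|e^{At}\|\leq Ke^{-t/K}$ for all $t\geq0$. A \emph{regular instance} consists of such a plant, the number $K$, and a rational $T\in[1/K,1]$ such that some sampled controller with period $T$ has clearance $1/K$. Its \emph{size} is $K$ plus the length of its description.
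\end{definition}

For a continuously differentiable $\tilde h$ with compact zero superlevel set and an extended class-$\mathcal K$ function $\alpha$, the residual and feasibility margin of \cite{Ogri} are
\begin{equation}
    r(x,u)\coloneqq-\nabla\tilde h(x)(Ax+Bu)+\|\nabla\tilde h(x)E\|-\alpha(\tilde h(x)),\qquad
    \dfeas\coloneqq\min_{\tilde h(x)\geq0}\ \max_{u\in\mathcal U}\{-r(x,u)\}.
    \label{eq:residual}
\end{equation}
If $\dfeas>0$, then $\tilde h$ is called a CBF with margin $\dfeas$. The following is a special case of \cite[Theorem~2]{Ogri}.

\begin{theorem}[Ogri et al.]\label{thm:source}
Suppose $h$ in \eqref{eq:plant} is a CBF with margin $\dfeas$ for a linear $\alpha$. Let $a>0$ bound $\frac{d}{dt}r(x(t),v)$ from above, for all $v\in\mathcal U$, along all trajectories in $\mathcal S$. If $0<2aT<\dfeas$, then the dual-LIF filter can be tuned to be a safe controller with latency $T$. Each of its updates solves a QP with one linear constraint in addition to $u\in\mathcal U$.
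\end{theorem}

As usual, $\Pc$, $\PS$, $\EXP$, and $\Ppoly$ denote the languages decidable in polynomial time, in polynomial space, in time $2^{\poly(k)}$ on words of length $k$, and by polynomial-size circuits, respectively \cite{AroraBarak}. The objective is to determine the work that a safe digital controller needs on plants for which a safe controller is known to exist.

\section{Constraint Encoding}\label{sec:encoding}

This section expresses a long computation through linear equations on a box.

\begin{definition}\label{def:game}
A \emph{game} is a set of \emph{positions} $c\in\{-1,1\}^p$, all with $c_1=1$, divided into accepting, rejecting, choice, and chance positions. Some positions are marked as \emph{roots}. Each choice or chance position has successors $\sigma_0(c)$ and $\sigma_1(c)$, and every path has at most $\tau\geq1$ moves. The four types, the roots, and the two successor relations are described by Boolean formulas over AND and NOT with at most $F\geq p$ nodes in total.
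\end{definition}

The \emph{value} $V(c)$ is $1$ at accepting and $0$ at rejecting positions. It is the maximum of the two successor values at a choice position, and their mean at a chance position. The game is \emph{admissible} if $V\leq3/5$ at every root.

Hard games are obtained from public-coin interactive proofs. In such a proof, a verifier reads fair coins and bits from a prover once, in order, and the prover sees all earlier coins. The best acceptance probability is at least $2/3$ for words in the language and at most $1/3$ for other words. Every language in $\PS$ has such a proof with a polynomial-time verifier \cite{Shamir}. Every language in $\Pc$ has one whose verifier uses polynomial time and logarithmic space \cite{GKR}.

\begin{lemma}\label{lem:games}
Let $L\in\EXP$. For each $k\geq1$, one can construct in time $\poly(k)$ an admissible game with $F,\log\tau\leq\poly(k)$ whose roots are chance positions $c_\omega$, $\omega\in\{0,1\}^k$, computable from $\omega$ in polynomial time. If $\omega\in L$, then $V(\sigma_0(c_\omega))\geq0.9$ and $V(\sigma_1(c_\omega))\leq0.1$. If $\omega\notin L$, the two successors exchange roles. If $L\in\PS$, one can take $\tau\leq\poly(k)$.
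\end{lemma}
\begin{proof}
Padding each word to length $2^{\poly(k)}$ turns $L$ into a language in $\Pc$. By \cite{GKR}, $L$ thus has a public-coin verifier with space $\poly(k)$ and time $2^{\poly(k)}$. For $L\in\PS$, use \cite{Shamir} instead. A constant number of sequential repetitions changes the two probabilities to $0.9$ and $0.1$. The same applies to the complement of $L$.

Consider a one-tape machine whose first coin selects one of these two verifiers. Let the positions be its configurations, including $\omega$ and a binary counter that forces rejection after $\tau$ steps. Reading a prover bit is a choice move. All other steps are chance moves, with equal successors if the step is deterministic. Since the coins are public, backward induction shows that $V$ is the best acceptance probability. Encode each tape cell, with its head marker and machine state, by a block of bits. A step changes these blocks by a local rule and decrements the counter, so the required formulas have polynomial size. The roots are the initial configurations, and their values are at most $0.55$.
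\end{proof}

A \emph{record} is a vector $z=(c,v)\in[-1,1]^{p+3}$, where $v=(v_*,v_0,v_1)$ contains claimed values of $c$ and its successors. An old record $z=(c,v)$ and a new record $z'=(c',v')$ are subject to the rules
\begin{align}
    c'=\sigma_b(c)\ &\Longrightarrow\ v'_*\leq v_b\qquad(b=0,1),\label{eq:rule_link}\\
    c'\text{ is a choice position}\ &\Longrightarrow\ v'_*\geq v'_0\ \text{ and }\ v'_*\geq v'_1,\label{eq:rule_choice}\\
    c'\text{ is a chance position}\ &\Longrightarrow\ v'_*\geq(v'_0+v'_1)/2,\label{eq:rule_chance}\\
    c'\text{ is accepting (rejecting)}\ &\Longrightarrow\ v'_*\geq1\quad(v'_*\geq0),\label{eq:rule_end}\\
    c'\text{ is a root}\ &\Longrightarrow\ v'_*\leq3/5.\label{eq:rule_root}
\end{align}
Rules \eqref{eq:rule_choice}--\eqref{eq:rule_end} are the Bellman inequalities of the linear programming approach to sequential decisions \cite{Manne}.

For a position $c$, let $\pi(c)\coloneqq(V(c),V(\sigma_0(c)),V(\sigma_1(c)))$, where the last two entries are zero if $c$ has no successors. Set $\pi(-c)\coloneqq-\pi(c)$, and set $\pi\coloneqq0$ on the remaining strings. The set of \emph{truthful records}
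\[
    \mathcal Z\coloneqq\operatorname{conv}\{(c,\pi(c)):c\in\{-1,1\}^p\}
\]
satisfies $\mathcal Z=-\mathcal Z$, and its projection onto the first $p$ coordinates is $[-1,1]^p$.

\begin{proposition}\label{prop:encoding}
From a game one can compute in polynomial time a rational matrix $H$ with $O(F)$ rows, $m=O(F)$ columns, and entries of size $O(1)$, acting on vectors $u=(z,z',y)$, with the following properties.
\begin{enumerate}
\item[(i)] If the game is admissible, then for all $z,z'\in\mathcal Z$ there is a $y$ such that $u\in\mathcal U$ and $Hu=0$.
\item[(ii)] Let $u\in\mathcal U$, $\|Hu\|_\infty\leq\varepsilon$, and $\|c'-\bar c'\|_\infty\leq\varepsilon$ for a position $\bar c'$. Then the conclusions of \eqref{eq:rule_choice}--\eqref{eq:rule_root} that apply to $\bar c'$ hold up to an error $6F\varepsilon$. If also $\|c-\bar c\|_\infty\leq\varepsilon$ and $\bar c'=\sigma_b(\bar c)$, then $v'_*\leq v_b+6F\varepsilon$.
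\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:encoding}.
\end{proof}

The next section builds continuous-time plants that enforce these equations.

\section{Plant Architecture}\label{sec:architecture}

\subsection{Mismatch Signals}

Fix a game and an integer $R\geq2$, and set $\eta\coloneqq1/(10^4F\tau)$. For a positive integer $N$, define
\[
    \ell\coloneqq10N^2,\qquad\Delta\coloneqq(p+1)\ell,\qquad\mu\coloneqq1/\Delta,\qquad g(t)\coloneqq N^{-1}e^{-\pi t^2/N^2}.
\]
Let $\bar g$ equal $g$ on $[-\ell/2,\ell/2]$ and zero elsewhere, and let $\beta$ be the indicator function of $[0,1)$.

A quantity is \emph{negligible} if it is at most $Q(F,N)2^{-N}$ for a universal polynomial $Q$. Only finitely many such estimates occur below, so one $Q$ serves for all of them. Choose the least $N$ with $Q(F,N)2^{-N}\leq\eta/(8R)$. Then
\begin{equation}
    2^N\leq\poly(F,\tau,R).\label{eq:N}
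\end{equation}
The probability densities $g$ and $\beta*g*g$ have negligible mass outside $[-\ell/2,\ell/2]$, namely at most $e^{-8\pi N^2}$.

The control input is the vector $u=(z,z',y)$ of Proposition~\ref{prop:encoding}, and $w_1$ denotes the first component of the disturbance. Both are extended by zero to $t<0$. Define the mismatch
\begin{equation}
    \varrho(t)\coloneqq
    \begin{bmatrix}
        Hu(t)\\
        z(t)-z'(t-\Delta)\\
        \bigl(c'_i(t)-(\beta*g*w_1)(t-i\ell)\bigr)_{i=1}^{p}
    \end{bmatrix}.
    \label{eq:mismatch}
\end{equation}
The first block checks the rules. The second checks that the old record is the one reported $\Delta$ seconds earlier. The third checks that the new record concerns the string most recently spelled out by $w_1$.

\subsection{Oscillator Realization}

The following lemma realizes a smoothed version of $\varrho$ with a state dimension that is only polylogarithmic in $1/\eta$.

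\begin{lemma}\label{lem:realization}
In time $\poly(F,N)$, one can construct a rational system
\begin{equation}
    \dot\xi=A_0\xi+B_0u+E_0w,\qquad\xi(0)=0,\qquad A_0+A_0^\top=-2\mu I,\quad\|A_0\|\leq5,
    \label{eq:bank}
\end{equation}
and a rational matrix $C$ such that $\|C\xi(t)-(g*\varrho)(t-\ell)\|$ is negligible for all $t\geq0$, all $\mathcal U$-valued inputs, and all disturbances. The dimension and the norms of $B_0$, $E_0$, $C$, and $2^{-N}E_0^{-1}$ are at most $\poly(F,N)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:realization}.
\end{proof}

Fix an integer $X\leq\poly(F,N)$ with $X\geq\|C\|+\Delta(1+\sqrt m\|B_0\|+\|E_0\|)$. Since $\|e^{A_0t}\|=e^{-t/\Delta}$, every trajectory of \eqref{eq:bank} satisfies $\|\xi(t)\|\leq X$.

\subsection{Safe Sets}

The first plant, $\SI$, is \eqref{eq:bank} with $x=\xi$ and
\begin{equation}
    x^\top Px\coloneqq\frac{\|C\xi\|^2}{\eta^2}+\frac{\|\xi\|^2}{(2RX)^2}.
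    \label{eq:P1}
\end{equation}
The second plant, $\SII$, depends on an integer $M\geq100X^2/\eta$. Its state is $x=(\xi,e,\zeta)$, where $e$ has the dimension of $C\xi$ and $\zeta$ is scalar. It has one more input $u_\zeta\in[-1,1]$, and its disturbance $(w,w_e,w_\zeta)$ lies in the unit ball. The additional dynamics are
\begin{equation}
    \dot e=-M^2e+w_e,\qquad\dot\zeta=M^{13}(-\zeta+u_\zeta+w_\zeta),
    \label{eq:fast}
\end{equation}
and the safe set is defined by
\begin{equation}
    x^\top Px\coloneqq\|e+M^{-8}C\xi\|^2+M^{-12}\|\xi\|^2+\chi\zeta^2,\qquad
    \chi\coloneqq1-M^{-4}-\eta M^{-10}.
    \label{eq:P2}
\end{equation}
A fast controller can hold $\zeta$ near zero and ignore the game. A delayed controller cannot, and the fluctuations of $e$ and $\zeta$ then leave room only for a small mismatch.

\section{Safety and Computation Guarantees}\label{sec:analysis}

The first proposition shows that truthful reporting keeps the mismatch small despite sampling and latency.

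\begin{proposition}\label{prop:truthful}
If the game is admissible, then some sampled controller with period $1$ keeps $\|C\xi(t)\|\leq\eta/(8R)$ for all $t\geq0$ and all disturbances.
\end{proposition}
\begin{proof}
On $[j,j+1)$, set $c'_i\coloneqq(\bar g*w_1)(j-i\ell)\in[-1,1]$, which uses the disturbance only up to time $j-\ell/2$. Extend $c'$ to a record $z'\in\mathcal Z$, set $z(t)\coloneqq z'(t-\Delta)\in\mathcal Z$, and take $y$ from Proposition~\ref{prop:encoding}(i). Use fixed selections that map zero to zero, so that these formulas give $u=0$ for $t<0$. The first two blocks of $\varrho$ then vanish identically.

The third block is handled by Gaussian quasi-interpolation (cf.~\cite{Mazya}). Completing the square and applying Poisson summation gives, for all real $t$ and $s$,
\[
    \sum_{j\in\mathbb Z}g(t-j)g(j-s)
    =(g*g)(t-s)\sum_{j\in\mathbb Z}\frac{\sqrt2}{N}e^{-2\pi(j-(t+s)/2)^2/N^2}
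    =(g*g)(t-s)\bigl(1+\theta(t,s)\bigr),
\]
where $|\theta|\leq2\sum_{l\geq1}e^{-\pi N^2l^2/2}$ is negligible. Since $\|g-\bar g\|_{L^1}$ is negligible as well,
\[
    (g*c'_i)(t)\approx\int_0^1\!\!\int_{\mathbb R}\sum_{j\in\mathbb Z}g(t-t'-j)\,g(j-i\ell-s)\,w_1(s)\,ds\,dt'
    \approx(\beta*g*g*w_1)(t-i\ell),
\]
with negligible errors uniformly in $t$. Hence $g*\varrho$ is negligible, and so is $C\xi$ by Lemma~\ref{lem:realization}.
\end{proof}

For the converse, the \emph{probe} associated with positions $c^{(1)},\dots,c^{(J)}$ is the disturbance with
\[
    w_1(t)=c^{(j)}_i\quad\text{for }|t-(j\Delta-i\ell)|<\ell/2,\qquad1\leq j\leq J,\quad1\leq i\leq p,
\]
and with all other values and components equal to zero. Define the \emph{readout}
\begin{equation}
    I(u)\coloneqq\int\bar g(t-\Delta)\bigl(v'_0(t)-v'_1(t)\bigr)\,dt,
    \label{eq:readout}
\end{equation}
a weighted average of two input channels over times up to $\Delta+\ell/2$.

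\begin{proposition}\label{prop:forced}
Suppose a controller keeps $\|C\xi(t)\|\leq\eta$ for all $t\geq1$ under every probe. Then no root has value at least $0.9$. Moreover, if $c$ is a chance root with $V(\sigma_b(c))\geq0.9$, then $(-1)^bI(u)>1/2$ under the probe consisting of $c$ alone.
\end{proposition}
\begin{proof}
For a given probe, let $u[j]\coloneqq(\bar g*u)(j\Delta)\in\mathcal U$, with components $z[j]$, $z'[j]$, and so on. This vector depends on the input only up to time $j\Delta+\ell/2$, which is when the transmission of $c^{(j+1)}$ would begin. It is therefore unchanged when further positions are appended to $c^{(1)},\dots,c^{(j)}$. Lemma~\ref{lem:realization} at time $j\Delta+\ell$, together with the Gaussian tail bounds, gives
\begin{equation}
    \|Hu[j]\|_\infty\leq2\eta,\qquad
    \|c'[j]-c^{(j)}\|_\infty\leq2\eta,\qquad
    \|z[j]-z'[j-1]\|_\infty\leq2\eta\quad(j\geq2).
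    \label{eq:frames}
\end{equation}
Thus Proposition~\ref{prop:encoding}(ii) applies with $\varepsilon=4\eta$, and the rules hold up to $\varepsilon_0\coloneqq24F\eta$.

Let the \emph{height} of a position be the length of the longest path from it. We claim that, for every probe whose last position $c=c^{(j)}$ has height $d$,
\begin{equation}
    v'_*[j]\geq V(c)-(3d+1)\varepsilon_0,\qquad
    v'_b[j]\geq V(\sigma_b(c))-3d\varepsilon_0\quad(b=0,1,\ \text{if }d\geq1).
    \label{eq:induction}
\end{equation}
For $d=0$, this follows from \eqref{eq:rule_end}. For $d\geq1$, append $\sigma_b(c)$ to the probe. By \eqref{eq:frames}, \eqref{eq:rule_link}, and induction on the height,
\[
    v'_b[j]\geq v_b[j+1]-\varepsilon_0\geq v'_*[j+1]-2\varepsilon_0\geq V(\sigma_b(c))-3d\varepsilon_0.
\]
Since $u[j]$ does not depend on which successor is appended, this holds for both values of $b$ at once. Rule \eqref{eq:rule_choice} or \eqref{eq:rule_chance} then gives the first inequality in \eqref{eq:induction}.

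By the choice of $\eta$, $(3\tau+1)\varepsilon_0\leq0.01$. For the probe consisting of one root $c$, \eqref{eq:induction} and \eqref{eq:rule_root} give $V(c)-0.01\leq v'_*[1]\leq0.6+\varepsilon_0$, so $V(c)<0.9$. If $c$ is a chance root, then $v'_0[1]+v'_1[1]\leq1.2+4\varepsilon_0\leq1.21$. If also $V(\sigma_b(c))\geq0.9$, then $v'_b[1]\geq0.89$. Hence $(-1)^bI(u)=v'_b[1]-v'_{1-b}[1]\geq1.78-1.21>1/2$.
\end{proof}

\subsection{Effect of Latency}

\begin{lemma}\label{lem:latency}
The plant $\SII$ has the following properties.
\begin{enumerate}
\item[(i)] The function $h$ is a CBF with margin $\dfeas\geq\mu$ for $\alpha(s)=2\mu s$. Theorem~\ref{thm:source} applies whenever $0<T\leq M^{-c_0}$, where $c_0$ is a universal constant.
\item[(ii)] If the game is admissible, some sampled controller with period $1$ has clearance $M^{-11}$.
\item[(iii)] Every safe controller with latency $T\geq1/M$ keeps $\|C\xi(t)\|\leq\eta$ for all $t\geq1$ under every probe.
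\end{enumerate}
\end{lemma}
\begin{proof}
Write $f\coloneqq e+M^{-8}C\xi$.

(i) At a point of $\mathcal S$, where $\|\xi\|\leq M^6$, take $u=0$ and $u_\zeta=-\operatorname{sign}\zeta$. Then
\[
    \dot f=-M^2f+\bigl[M^{-8}C\bigl((M^2I+A_0)\xi+E_0w\bigr)+w_e\bigr],
\]
and the bracket has norm at most $3X$. Consequently, for every disturbance value,
\[
    \tfrac{d}{dt}\|f\|^2\leq-M^2\|f\|^2+\frac{9X^2}{M^2},\qquad
    \tfrac{d}{dt}\frac{\|\xi\|^2}{M^{12}}\leq-2\mu\frac{\|\xi\|^2}{M^{12}}+\frac{2X}{M^6},\qquad
    \tfrac{d}{dt}\zeta^2\leq-2M^{13}\zeta^2.
\]
Since $11X^2/M^2\leq1/X\leq\mu$, these bounds give $\frac{d}{dt}x^\top Px\leq-2\mu\,x^\top Px+\mu$, that is, $r\leq-\mu$. The input dimension and the norms of $A,B,E,P,P^{-1}$ are bounded by fixed powers of $M$. The same is then true of the constant $a$ in Theorem~\ref{thm:source}, which proves the second claim.

(ii) Use the controller of Proposition~\ref{prop:truthful} with $u_\zeta=0$. Then $\|e\|\leq M^{-2}$, $|\zeta|\leq1$, $\|\xi\|\leq X$, and $\|C\xi\|\leq\eta/8$. Hence
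\[
    x^\top Px\leq M^{-4}+\tfrac14\eta M^{-10}+(1+X^2)M^{-12}+\chi\leq1-\tfrac12\eta M^{-10}\leq1-M^{-11}.
\]

(iii) Suppose $\|C\xi(t)\|>\eta$ under some probe at some $t\geq1$, and let $\nu$ be the unit vector along $C\xi(t)$. Modify the disturbance $(w,w_e,w_\zeta)$ to equal $(0,\nu,0)$ on $(t-M^{-1},t-M^{-12}]$ and $(0,0,\pm1)$ on $(t-M^{-12},t]$. Because $T\geq1/M$, the input on $[0,t]$ does not change. The vector $C\xi(t)$ changes by at most $X^2/M\leq\eta/100$, and
\[
    \nu^\top e(t)=M^{-2}\bigl(\exp(-M^{-10})-\exp(-M)\bigr)\geq M^{-2}-2M^{-12}.
\]
Therefore $\nu^\top f(t)\geq M^{-2}+\frac34\eta M^{-8}$. For one of the two signs, $|\zeta(t)|\geq1-\exp(-M)$. It follows that
\[
    x(t)^\top Px(t)\geq M^{-4}+\tfrac32\eta M^{-10}+\chi-2\exp(-M)=1+\tfrac12\eta M^{-10}-2\exp(-M)>1,
\]
where the last step uses $\eta\geq1/M$ and $M\geq10^6$. This contradicts safety.
\end{proof}

\subsection{Necessary and Sufficient Computation}

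The preceding results combine into the main theorem. It involves no model of computation, and its plants depend on the length of a word but not on the word itself.

\begin{theorem}\label{thm:main}
Let $L\in\EXP$ and let $q\geq1$ be an integer. For each $k\geq1$, one can construct in time $\poly(k)$ two plants $\SI_k$ and $\SII_k$ with Hurwitz state matrices, an integer $M_k\geq(k+1)^q$, and a readout \eqref{eq:readout} supported in $[0,t_k]$ with $t_k\leq\poly(k)$. For each $\omega\in\{0,1\}^k$, one can construct a probe $w^\omega$ in time $\poly(k)$. Say that a controller \emph{decides $L$} if its response to every $w^\omega$ satisfies
\begin{equation}
    I(u)>\tfrac12\quad\text{when }\omega\in L,\qquad I(u)<-\tfrac12\quad\text{when }\omega\notin L.
    \label{eq:decides}
\end{equation}
Then the following hold.
\begin{enumerate}
\item[(a)] On $\SI_k$, a sampled controller with period $1$ keeps the state in $(k+1)^{-q}\mathcal S$. Every safe controller, with any latency $T\geq0$, decides $L$.
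\item[(b)] On $\SII_k$, $h$ is a CBF with margin at least $1/\poly(k)$, and the dual-LIF filter can be tuned to be safe for $0<T\leq M_k^{-c_0}$. For every $T\in[1/M_k,1]$, safe controllers with latency $T$ exist, and every one of them decides $L$.
\item[(c)] If $L\in\PS$, both plants can be taken $\poly(k)$-conditioned, with $M_k\leq\poly(k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Section~\ref{sec:architecture} to the game of Lemma~\ref{lem:games} with $R=(k+1)^q$ and $M_k=100RX^2/\eta$. Let $w^\omega$ be the probe consisting of $c_\omega$, and let $t_k=\Delta+\ell/2$. By \eqref{eq:N}, $N\leq\poly(k)$. Hence the dimensions, the description lengths, $t_k$, and $1/\mu$ are at most $\poly(k)$.

On $\SI_k$, the controller of Proposition~\ref{prop:truthful} gives $x^\top Px\leq(8R)^{-2}+(2R)^{-2}\leq R^{-2}$. Safety implies $\|C\xi\|\leq\eta$, so Proposition~\ref{prop:forced} and Lemma~\ref{lem:games} give \eqref{eq:decides}. Part (b) follows in the same way from Lemma~\ref{lem:latency}. If $L\in\PS$, then $\tau\leq\poly(k)$, so $1/\eta$, $2^N$, and $M_k$ are at most $\poly(k)$. Lemma~\ref{lem:realization}, \eqref{eq:P1}--\eqref{eq:P2}, and $\|e^{At}\|\leq e^{-\mu t}$ then give (c).
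\end{proof}

The next theorem shows that polynomial space is also sufficient on regular instances, although the horizon is infinite.

\begin{theorem}\label{thm:upper}
There is one digital controller that, on every regular instance, is sampled with period $T$, is safe, and computes each update from polynomially many stored bits in space polynomial in the size of the instance.
\end{theorem}
\begin{proof}
Let $|x|\coloneqq(x^\top Px)^{1/2}$ and $\gamma\coloneqq1/(10K)$. By regularity, some sampled controller keeps $|x|\leq1-5\gamma$. By stability, $\|x\|$ and $\|\dot x\|$ are at most $\poly(K)$ for all inputs and disturbances. Let $J$ be a sufficiently large fixed power of $K$. Call an input value \emph{quantized} if it lies in $\mathcal U\cap J^{-1}\mathbb Z^m$. Call a disturbance quantized if it is constant on each interval of a mesh of width $T/J$, with values in the unit ball and in $J^{-1}\mathbb Z^n$.

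Consider a finite two-player game on $[0,JT]$ from $x=0$. The first player selects quantized held inputs and the second selects quantized disturbances, one period at a time and in the order that Definition~\ref{def:controller} prescribes. The first player wins if a fixed polynomial-time approximation of $\max_t|x(t)|$, accurate to $\gamma$, is at most $1-3\gamma$. Quantizing the inputs changes $|x|$ by at most $\poly(K)/J\leq\gamma$, so the first player has a winning strategy. Every won play satisfies $|x|\leq1-2\gamma$. Plays have polynomial length, so depth-first search finds the lexicographically first winning move in polynomial space.

Online, sample the state on the mesh. On a mesh interval starting at $t$, the vector
\[
    E^{-1}\bigl[(J/T)\bigl(x(t+T/J)-x(t)\bigr)-Ax(t)-Bu(t)\bigr]
\]
is within $\poly(K)/J$ of the mean of $w$. Rounding it into the unit ball defines a quantized disturbance $\hat w$ with the same accuracy. Summing over mesh intervals and using $\|e^{At}\|\leq Ke^{-t/K}$ shows that the response to $w-\hat w$ always satisfies $|x|\leq\poly(K)/J\leq\gamma$.

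For each integer $j>-J$, run a copy of the winning strategy from the zero state against $\hat w$ on the window $[\max\{j,0\}T,(j+J)T)$. Outside its window, a copy has zero input and zero disturbance. Each $t\geq0$ lies in exactly $J$ windows. Apply the average of the $J$ active inputs, which lies in $\mathcal U$. By linearity, the response to this input and $\hat w$ is $1/J$ times the sum of the states of all copies. The active copies contribute at most $1-2\gamma$ to $|x|$. The finished copies contribute at most $J^{-1}\sum_{i\geq0}K^2e^{-iT/K}\leq\gamma$. Adding the response to $w-\hat w$ gives $|x|\leq1$. Only the last $J$ periods need to be stored.
\end{proof}

\subsection{Work, Barrier Functions, and Tolerable Latency}

\begin{theorem}\label{thm:consequences}
The following statements hold.
\begin{enumerate}
\item[(a)] There are $L\in\EXP$ and $c>0$ such that every digital controller that is safe on all $\SI_k$ performs, for infinitely many $k$ and some $w^\omega$, work at least $2^{ck}$ up to time $t_k$. The same holds on $\SII_k$ with latencies $T_k\in[1/M_k,1]$.
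\item[(b)] A digital controller that is safe with latency $T$ on every regular instance, with polynomial preprocessing and polynomial work per period, exists if and only if $\Pc=\PS$. If it may also read a polynomial-length string prepared for each instance at unlimited cost, it exists if and only if $\PS\subseteq\Ppoly$.
\item[(c)] Let $L$ be $\PS$-complete. Each $\SI_k$ has a concave CBF $\tilde h$ with $0\in\{\tilde h\geq0\}\subseteq\mathcal S$ for which $1/\dfeas$ and the global Lipschitz constant of $\nabla\tilde h$ are at most $\poly(k)$. Unless $\PS\subseteq\Ppoly$, no family of CBFs with these properties, concave or not, has gradients that circuits of size $\poly(k,j)$ evaluate to $j$ digits on $2\mathcal S$.
\item[(d)] Given a $K$-conditioned plant, with $K$ in unary, it is $\PS$-complete to distinguish the case in which a sampled controller with period $1$ has clearance $1/K$ from the case in which none is safe. For each fixed $q$, it is $\PS$-hard to distinguish the first case from the case in which no controller with latency $n^{-q}$ is safe, even if $h$ is a CBF with margin at least $1/K$. For general plants, deciding whether a safe controller exists is $\EXP$-hard.
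\end{enumerate}
\end{theorem}
\begin{proof}
Suppose a digital controller is safe on $\SI_k$, or is safe on $\SII_k$ with latency at least $1/M_k$. Let $W$ be its work up to $t_k$ under $w^\omega$. The closed loop can be simulated in time $\poly(k,W)$, because the input and the probe are piecewise constant and $A$ is block diagonal with explicit blocks of order at most two. The simulated samples extend to a causal rounding rule: use them while the disturbance agrees with $w^\omega$, and truncate otherwise. Hence \eqref{eq:decides} holds for the simulated input. Evaluating $I(u)$ to accuracy $1/4$ decides whether $\omega\in L$ in time $\poly(k,W)$.

(a) By the time hierarchy theorem \cite{AroraBarak}, some $L\in\EXP$ is not decidable in time $O(2^k)$. For small enough $c$, a bound $W<2^{ck}$ for all large $k$ and all $\omega$ would contradict this.

(b) For $\PS$-complete $L$, Theorem~\ref{thm:main} makes $\SI_k$, with $T=1$, a regular instance of size $\poly(k)$. Polynomial work therefore gives $L\in\Pc$. A string prepared for $\SI_k$ depends only on $k$, so in the second setting $L\in\Ppoly$. Conversely, each bit of an update in Theorem~\ref{thm:upper} is a $\PS$ predicate of polynomially many bits. It is computable in polynomial time if $\Pc=\PS$, and by a polynomial-size circuit if $\PS\subseteq\Ppoly$.

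(c) Let $\mathcal R\subseteq\frac12\mathcal S$ be the closed convex hull of the states reached under the controller of Proposition~\ref{prop:truthful}. Fix $\nu\neq0$ and define $\Phi_\nu(x)\coloneqq\nu^\top Ax-\|B^\top\nu\|_1+\|E^\top\nu\|$. Continuing from a reached state $x$ for a time $s$ with $w=E^\top\nu/\|E^\top\nu\|$ gives
\[
    \nu^\top x+s\Phi_\nu(x)\leq\max_{x'\in\mathcal R}\nu^\top x'+O(s^2),
\]
uniformly in $x$. This inequality is affine in $x$, so it extends to $\mathcal R$. Letting $s\to0$ gives $\Phi_\nu(\bar x)\leq0$ at every maximizer $\bar x$ of $\nu^\top x$ on $\mathcal R$.

Define $\tilde h(x)\coloneqq1-4\|P\|\operatorname{dist}(x,\mathcal R)^2$ and $\alpha(s)\coloneqq2\mu s$. Then $\tilde h$ is concave, its gradient is $8\|P\|$-Lipschitz, and $0\in\{\tilde h\geq0\}\subseteq\mathcal S$. Let $\bar x$ be the projection of $x$ onto $\mathcal R$, and let $\nu=x-\bar x$. Since $\nu^\top A\nu=-\mu\|\nu\|^2$,
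\[
    \max_{u\in\mathcal U}\{-r(x,u)\}=8\|P\|\bigl(\mu\|\nu\|^2-\Phi_\nu(\bar x)\bigr)+2\mu\tilde h(x)\geq2\mu,
\]
where $\Phi_0\coloneqq0$. This proves the first claim.

Now let $\tilde h$ be any CBF with the stated bounds and small gradient circuits. Sample the state with a sufficiently small inverse-polynomial period, evaluate $\nabla\tilde h$ to inverse-polynomial accuracy, and hold $u=\operatorname{sign}(B^\top\nabla\tilde h^\top)$. The state has speed at most $\poly(k)$, so this input maximizes $\nabla\tilde h(x(t))Bu$ to within $\dfeas/2$ throughout the hold. Hence $\tilde h$ increases strictly whenever it is zero, and the controller is safe. Its work up to $t_k$ is polynomial given the circuits, so $L\in\Ppoly$.

(d) The first player wins the finite game in the proof of Theorem~\ref{thm:upper} if clearance $1/K$ is attainable, and a win yields a safe sampled controller. The first problem is therefore in $\PS$.

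For hardness, given $\omega$, take the game of Lemma~\ref{lem:games} with $\sigma_1(c_\omega)$ as its only root. If $\omega\in L$, the game is admissible. Both plants then have sampled controllers with period $1$, with clearances $3/4$ and $M^{-11}$, respectively. If $\omega\notin L$, the root has value at least $0.9$. By Proposition~\ref{prop:forced} and Lemma~\ref{lem:latency}(iii), $\SI$ then has no safe controller, and $\SII$ has none with latency $1/M$ or more. The dimension $n$ does not depend on $M$, so one may take $M\geq n^q$. Choosing $L$ complete for $\PS$, with $K$ a sufficiently large polynomial, proves the first two hardness claims. Choosing $L$ complete for $\EXP$ proves the third.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} constrains the input signal itself, so it applies regardless of how that signal is produced. Event triggering, warm starting, explicit solutions, and neuromorphic hardware must all produce the readout \eqref{eq:decides}. The two families also separate the roles of the assumptions in \cite{Ogri}. On $\SI_k$ a well-conditioned CBF exists, and the difficulty lies in evaluating it. On $\SII_k$ the CBF is an explicit quadratic, and the difficulty appears only when the latency is too large for Theorem~\ref{thm:source}. Unless $\Pc=\PS$, no efficient filter can extend that theorem to every latency at which a plant can be kept safe with inverse-polynomial clearance.

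The results are worst-case statements about constructed plants of growing dimension, and they do not indicate any difficulty for a fixed small model. The hardness on $\SI_k$ tolerates any polynomial enlargement of the safe set, but no claim is made when the actuators are strengthened by a constant factor. The disturbance that exposes an incorrect controller may itself be hard to find, and for $L\in\EXP$ it may need exponential time to cause a violation. The unconditional bound counts offline work and uses exponentially ill-conditioned ellipsoids. By Theorem~\ref{thm:consequences}(b), an unconditional superpolynomial bound for regular instances would prove $\Pc\neq\PS$.

\section{Conclusion}\label{sec:conclusion}

Linear dynamics, stability, and convex constraints do not make safety inexpensive to enforce. A bank of damped oscillators can force every safe controller to decide any prescribed language in $\EXP$, and latency can have the same effect on a plant with a known quadratic CBF. For polynomially conditioned stable plants with inverse-polynomial clearance, the worst-case difficulty of sampled safe control is exactly that of $\PS$.

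It remains open whether the hardness persists with a bounded number of inputs, or with a constant-factor surplus of control authority.

\begin{thebibliography}{99}

\bibitem{Bertsekas} D.~P. Bertsekas, ``Infinite-time reachability of state-space regions by using feedback control,'' \emph{IEEE Trans. Autom. Control}, vol.~17, no.~5, 1972.

\bibitem{Blanchini} F.~Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol.~35, no.~11, 1999.

\bibitem{Ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, 2017.

\bibitem{Wabersich} K.~P. Wabersich and M.~N. Zeilinger, ``A predictive safety filter for learning-based control of constrained nonlinear dynamical systems,'' \emph{Automatica}, vol.~129, 2021.

\bibitem{Dawson} C.~Dawson, S.~Gao, and C.~Fan, ``Safe control with learned certificates: A survey of neural Lyapunov, barrier, and contraction methods for robotics and control,'' \emph{IEEE Trans. Robot.}, vol.~39, no.~3, 2023.

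\bibitem{Singletary} A.~Singletary, Y.~Chen, and A.~D. Ames, ``Control barrier functions for sampled-data systems with input delays,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2020.

\bibitem{Taylor} A.~J. Taylor, P.~Ong, J.~Cort\'es, and A.~D. Ames, ``Safety-critical event triggered control via input-to-state safe barrier functions,'' \emph{IEEE Control Syst. Lett.}, vol.~5, no.~3, 2021.

\bibitem{Ogri} T.~E. Ogri, O.~Owolabi, L.~Fina, C.~Petersen, and R.~Kamalapurkar, ``Compute-constrained safety filters with neuromorphic event triggering,'' arXiv:2610.10797, 2026.

\bibitem{Autenrieb} J.~Autenrieb, M.~Spiller, and M.~S. Jha, ``Finite-step algorithms for input-constrained control barrier function-based safety filters,'' arXiv:2611.21075, 2026.

\bibitem{Blondel} V.~D. Blondel and J.~N. Tsitsiklis, ``A survey of computational complexity results in systems and control,'' \emph{Automatica}, vol.~36, no.~9, 2000.

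\bibitem{BenTal} A.~Ben-Tal, A.~Goryashko, E.~Guslitzer, and A.~Nemirovski, ``Adjustable robust solutions of uncertain linear programs,'' \emph{Math. Program.}, vol.~99, no.~2, 2004.

\bibitem{Villanueva} M.~E. Villanueva and B.~Houska, ``Verifying control invariance of H-polytopes is coNP-complete,'' arXiv:2610.36773, 2026.

\bibitem{Papadimitriou} C.~H. Papadimitriou, ``Games against nature,'' \emph{J. Comput. Syst. Sci.}, vol.~31, no.~2, 1985.

\bibitem{Littman} M.~L. Littman, ``Probabilistic propositional planning: Representations and complexity,'' in \emph{Proc. AAAI}, 1997.

\bibitem{Liberatore} P.~Liberatore, ``On polynomial sized MDP succinct policies,'' \emph{J. Artif. Intell. Res.}, vol.~21, 2004.

\bibitem{Shamir} A.~Shamir, ``IP = PSPACE,'' \emph{J. ACM}, vol.~39, no.~4, 1992.

\bibitem{GKR} S.~Goldwasser, Y.~T. Kalai, and G.~N. Rothblum, ``Delegating computation: Interactive proofs for muggles,'' \emph{J. ACM}, vol.~62, no.~4, 2015.

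\bibitem{KRR} Y.~T. Kalai, R.~Raz, and O.~Regev, ``On the space complexity of linear programming with preprocessing,'' in \emph{Proc. Innov. Theor. Comput. Sci.}, 2016.

\bibitem{AroraBarak} S.~Arora and B.~Barak, \emph{Computational Complexity: A Modern Approach}. Cambridge Univ. Press, 2009.

\bibitem{Manne} A.~S. Manne, ``Linear programming and sequential decisions,'' \emph{Manage. Sci.}, vol.~6, no.~3, 1960.

\bibitem{Mazya} V.~Maz'ya and G.~Schmidt, ``On approximate approximations using Gaussian kernels,'' \emph{IMA J. Numer. Anal.}, vol.~16, no.~1, 1996.

\bibitem{Dobkin} D.~Dobkin, R.~J. Lipton, and S.~Reiss, ``Linear programming is log-space hard for P,'' \emph{Inf. Process. Lett.}, vol.~8, no.~2, 1979.

\bibitem{Dubner} H.~Dubner and J.~Abate, ``Numerical inversion of Laplace transforms by relating them to the finite Fourier cosine transform,'' \emph{J. ACM}, vol.~15, no.~1, 1968.

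\end{thebibliography}

\appendix
\section{Technical Proofs}

\subsection{Proof of Proposition~\ref{prop:encoding}}\label{app:encoding}

\begin{proof}
The formulas are encoded by linear inequalities in the standard way (cf.~\cite{Dobkin}). Represent true by $1$, false by $-1$, and NOT by a change of sign. For each AND gate with arguments $o_1,o_2$, introduce a variable $o\in[-1,1]$ and require
\[
    o\leq o_1,\qquad o\leq o_2,\qquad o\geq o_1+o_2-1.
\]
Each inequality in the conclusion of a rule has the form $\psi(v,v')\leq0$, where $\psi$ is affine and $|\psi|\leq2$ on the box. Replace it by $\psi\leq1-o$, where $o$ is the output of the formula for the premise. The formulas for \eqref{eq:rule_choice}--\eqref{eq:rule_root} read only $c'$.

All resulting inequalities have the form $\phi\geq0$, where $\phi$ is affine and $\phi\leq4$ on the box. Write each one as $\phi=2+2s$ with a new slack variable $s\in[-1,1]$. Let $y$ collect the gate and slack variables. The system then reads $H_0u=f_0$ with $\|f_0\|_\infty\leq2$. Define $Hu\coloneqq H_0u-c'_1f_0$.

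(i) Suppose first that $z$ and $z'$ are among the points $(c,\pi(c))$ that generate $\mathcal Z$. A premise can hold only if the strings it reads are positions. Its conclusion then holds by the definition of $V$ and by admissibility. The true gate values and the corresponding slacks therefore give $u\in\mathcal U$ with $H_0u=f_0$.

By convexity, every $(z,z')\in\mathcal Z\times\mathcal Z$ extends to some $u^+\in\mathcal U$ with $H_0u^+=f_0$. Applying this to $(-z,-z')$ and changing signs gives an extension $u^-\in\mathcal U$ of $(z,z')$ with $H_0u^-=-f_0$. Then $u=\frac12(1+c'_1)u^++\frac12(1-c'_1)u^-$ lies in $\mathcal U$, extends $(z,z')$, and satisfies $Hu=0$.

(ii) Since $\bar c'_1=1$, we have $\|H_0u-f_0\|_\infty\leq3\varepsilon$, so every inequality holds up to $3\varepsilon$. Because $o\in[-1,1]$, the gate inequalities imply that the error of a gate, relative to its Boolean value, is at most $3\varepsilon$ plus the errors of its two arguments. Each leaf has error at most $\varepsilon$. A formula is a tree, so its output has error at most $3F\varepsilon$. If the premise is true, then $\psi\leq1-o+3\varepsilon\leq6F\varepsilon$.
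\end{proof}

\subsection{Proof of Lemma~\ref{lem:realization}}\label{app:realization}

\begin{proof}
Each component of $(g*\varrho)(t-\ell)$ is a sum of $O(F)$ bounded multiples of terms $(\kappa*f)(t)$. Here $f$ is $w_1$ or a component of $u$, and $\kappa$ is $g(\cdot-t_0)$ or $(\beta*g*g)(\cdot-t_0)$ with $\ell\leq t_0\leq2\Delta$. Since $|f|\leq1$, it suffices to approximate each $\kappa$ in $L^1$. We use a damped Fourier series, as in numerical Laplace inversion \cite{Dubner}.

The two-sided Laplace transform $\hat\kappa(s)$ equals
\[
    e^{-t_0s}e^{N^2s^2/(4\pi)}\qquad\text{or}\qquad e^{-t_0s}e^{N^2s^2/(2\pi)}\,\frac{1-e^{-s}}{s}.
\]
Let $s_l\coloneqq-\mu+\mathrm il/(N\Delta)$ and $\Pi\coloneqq2\pi N\Delta$. Since $\mu t_0\leq2$ and $\mu N\leq1$,
\[
    \hat\kappa(-2\mu)=O(1),\qquad|\hat\kappa(s_l)|=O\bigl(e^{-l^2/(4\pi\Delta^2)}\bigr).
\]
Poisson summation applied to $\kappa(t)e^{\mu t}$ with period $\Pi$ yields
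\begin{equation}
    \sum_{j\in\mathbb Z}e^{2\pi Nj}\kappa(t+j\Pi)=\frac1\Pi\sum_{l\in\mathbb Z}\hat\kappa(s_l)e^{s_lt}.
    \label{eq:poisson}
\end{equation}
In $L^1(0,\infty)$, a term on the left with $j<0$ has norm at most $e^{-2\pi N|j|}$. A term with $j>0$ has norm
\[
    e^{2\pi Nj}\int_{j\Pi}^\infty\kappa(t)\,dt\leq e^{-2\pi Nj}\hat\kappa(-2\mu).
\]
On the right, $e^{s_lt}$ has norm $\Delta$, so the terms with $|l|>4N\Delta$ have total norm $O(\Delta e^{-4N^2/\pi})$. The mass of $\kappa$ on $t<0$ is negligible because $t_0\geq\ell$. Hence $\kappa$ is negligibly close in $L^1(\mathbb R)$ to the causal kernel obtained by keeping $|l|\leq4N\Delta$ in \eqref{eq:poisson}. Rounding the coefficients to $N$ binary places adds a negligible error and takes polynomial time.

For each of the $m+1$ signals $f$, introduce the modes $\dot\xi_l=s_l\xi_l+f$ for $0\leq l\leq4N\Delta$. The mode $\xi_0$ is real, and the others are written in real coordinates. Since $\hat\kappa(s_{-l})$ is the conjugate of $\hat\kappa(s_l)$, the truncated convolutions are real linear functions of these states, which defines $C$. The matrix $A_0$ is $-\mu I$ plus a skew-symmetric matrix of norm at most $4$. The input matrix $B_0$ and the vector $b_0$ that multiplies $w_1$ have entries in $\{0,1\}$.

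Order the coordinates so that the first entry of $b_0$ is $1$. Let $E_0$ be $2^{-N}I$ with its first column replaced by $b_0$. Then $E_0$ is invertible with $\|E_0^{-1}\|\leq2^N\poly(F,N)$. The remaining disturbance components change $C\xi$ by at most $\|C\|\Delta2^{-N}$, which is negligible.
\end{proof}

\end{document}
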